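\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zzero}{\mathbb{Z}_{\ge 0}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Packet-Size Conditions for Quantized Stabilization of Noise-Free Nonlinear Systems under Denial-of-Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many bits each packet must carry when a nonlinear plant is stabilized over an acknowledged channel subject to Denial-of-Service (DoS). The plant is known, noise-free and asymptotically controllable, and both its state and its input must converge to zero. The attacker has to let a given fraction of the packets through, up to a bounded deficit. For any compact neighborhood of the origin as initial set, we show that the least stabilizing packet size exceeds by at most one bit the larger of two necessary values: the size needed merely to keep the state bounded, and the size dictated by the unstable eigenvalues of the linearization. The extra bit cannot be removed in general. If the uncontrolled trajectories are bounded, the eigenvalue bound is the exact threshold, the case of equality aside. For such plants one scheme, which knows neither a bound on the initial state nor the attack parameters, is globally stabilizing whenever the delivered bit rate exceeds the threshold.
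\end{abstract}

\section{Introduction}

This paper is concerned with feedback loops closed over a digital network that an adversary can jam. Such a network limits the controller in two ways. Each packet holds finitely many bits, and Denial-of-Service (DoS) attacks erase packets at instants that obey no statistical law. We look for the smallest packet size with which a nonlinear plant can still be stabilized.

Without attacks, the critical bit rate for a linear plant $\dot x=Ax+Gu$ is the sum $H$ of the positive real parts of the eigenvalues of $A$, divided by $\ln 2$ \citep{TM04}. The same quantity, computed from the linearization, governs local stabilization of nonlinear plants \citep{NEMM04}. Related entropy bounds cover set invariance and exponential stabilization \citep{Kawan13,Col12}. These are bounds on average rates, so they do not see the cost of a transient. For packets of fixed size and large initial sets, \citet{LH05} and \citet{DI04} give sufficient conditions in terms of Lipschitz constants, and \citet{DP05} shows that $n$ bits suffice for $n$-dimensional feedforward plants.

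A deterministic description of DoS by frequency and duration is due to \citet{DT15}. For linear plants, \citet{FCITD21} relate the tolerable attacks to the bit rate and the unstable eigenvalues, and \citet{WCI20} treat quantized outputs. For nonlinear plants, \citet{KCI22} obtain a local result by linearization. They leave open a more explicit relation between quantization and attack tolerance.

The closest work is that of \citet{SFI21}. For a plant that is globally stabilizable by smooth feedback and is sampled with period $\Delta$, they prove convergence from a given initial set with $B=nR$ bits per packet if
\begin{equation}\label{eq:sfi}
R>\max\left\{\frac{F\Delta}{\sigma\ln 2},\ \frac{F(\kappa+\eta\Delta)}{\sigma\ln 2}\right\}
\end{equation}
and a second inequality involving a Lyapunov function holds. Here $\sigma$ is the guaranteed fraction of delivered packets, $\kappa$ and $\eta$ measure attack bursts, and $F$ is a Lipschitz constant on a region that grows with the initial set and the bursts. The condition is sufficient only. In their example it asks for 16 bits, while 2 bits work in simulation.

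In this paper we replace it by conditions that come with matching lower bounds. Like \citet{SFI21}, we assume an exact noise-free model, exact measurements and acknowledgments. We weaken smooth stabilizability to asymptotic controllability, and we admit all attacks that satisfy a cumulative bound on the number of lost packets. Stabilization means Lyapunov stability and convergence to zero of both state and input. The results are the following.
\begin{enumerate}
\item The inequality $\sigma B\ge H\Delta$ is necessary. When it is strict, stabilization is possible exactly when the state can be kept bounded, without acting prematurely on states near the origin and with an unbounded number of bits to spare. Consequently, if $B_c$ is the least packet size that keeps the state bounded, with zero input until the first packet arrives, then the least stabilizing size is $\max\{B_c,\lfloor H\Delta/\sigma\rfloor\}$ or one more (Theorem~\ref{thm:main}).
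\item If the uncontrolled trajectories from the initial set stay in a bounded set, then $\sigma B>H\Delta$ is sufficient, whatever the values of $F$, $\kappa$ and $\eta$ (Corollary~\ref{cor:explicit}). For the example of \citet{SFI21} the minimum is one bit.
\item If no uncontrolled trajectory tends to infinity, in finite or infinite time, then a single scheme achieves global stabilization under every attack that delivers more than $H$ bits per unit time in the long run. Under an attack that delivers less, every scheme fails for almost every initial state (Theorem~\ref{thm:global} and Proposition~\ref{prop:converse}).
\end{enumerate}

The main idea is to spend spare bits on describing where the state \emph{will} be at a late instant. While the state is confined to a compact set, this description has a fixed length, however fast nearby trajectories separate. The ingredients have precedents. Coders that describe predicted trajectories appear in the entropy approach to estimation \citep{Savkin06}, and queues with retransmission are standard for erasure channels with feedback \citep{SM06}. Our local estimator is a zooming quantizer of the kind used by \citet{TM04} and \citet{NEMM04}.

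Section~\ref{sec:problem} describes the plant and the attacks, and Section~\ref{sec:codes} reduces the problem to one without attacks. Section~\ref{sec:local} determines the rate needed near the origin. The main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Problem formulation}\label{sec:problem}

\subsection{Notation}
The Euclidean norm is $|\cdot|$, its induced matrix norm is $\|\cdot\|$, and $|\cdot|_\infty$ is the maximum norm. The closed Euclidean ball of radius $r$ about the origin is $\Ball(r)$. Sums of sets are Minkowski sums. For a real $n\times n$ matrix $A'$ with eigenvalues $\lambda_1,\dots,\lambda_n$, put
\[
H(A')=\frac{1}{\ln 2}\sum_{j=1}^n\max\{0,\operatorname{Re}\lambda_j\}.
\]

\subsection{Nonlinear Systems with Fixed-size Packets}
The plant is
\begin{equation}\label{eq:sys}
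\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^{n_u},
\end{equation}
where $f$ is continuously differentiable and $f(0,0)=0$. Inputs are measurable and bounded on bounded intervals. The solution from $\xi$ under $u$ is $\varphi(t,\xi,u)$, and $\varphi(\cdot,\xi,0)$ is called the \emph{free response}. Throughout,
\[
A=\frac{\partial f}{\partial x}(0,0),\qquad H=H(A).
\]

\begin{assumption}[Asymptotic controllability]\label{as:ac}
For each $\xi\in\R^n$ there is an input $u$ with $\varphi(t,\xi,u)\to0$ as $t\to\infty$. For each $\eps>0$ there is $\delta>0$ such that, if $|\xi|\le\delta$, this input can be chosen with $|u(t)|\le\eps$ and $|\varphi(t,\xi,u)|\le\eps$ for all $t\ge0$.
\end{assumption}

This holds if a smooth feedback $u=k(x)$ with $k(0)=0$ makes the origin globally asymptotically stable. It requires neither a continuous stabilizing feedback nor a stabilizable linearization; see \citet{CLSS97} for background.

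\begin{assumption}[Initial set]\label{as:init}
The initial state $x_0$ lies in a known compact neighborhood $\X$ of the origin.
\end{assumption}

Transmissions are attempted at $t_i=i\Delta$, $i\in\Zzero$. Each packet is either delivered at once or erased, and an acknowledgment tells the encoder which. For $B\in\Zzero$, a \emph{$B$-bit scheme} consists of two rules, both of which may use the model $f$. At $t_i$ the encoder selects a word of $B$ bits from $x(t_0),\dots,x(t_i)$ and the earlier acknowledgments. The decoder then selects the input on $[t_i,t_{i+1})$ from the words delivered up to and including $t_i$ and their arrival times.

\subsection{Denial-of-Service with Bounded Deficit}
An attack is described by the number $d(i)$ of successful attempts among $t_0,\dots,t_i$. All guarantees below hold for each erasure pattern separately, so the attacker may know the scheme and the state.

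\begin{assumption}[DoS]\label{as:dos}
For given $\sigma\in(0,1]$ and $b\ge0$, we have $d(i)\ge\sigma i+1-b$ for all $i\in\Zzero$.
\end{assumption}

Such attacks are called \emph{admissible}. Up to the naming of constants, this is the duration model of \citet{WCI20}. It contains the model of \citet{DT15} used by \citet{SFI21}. There the channel is jammed on disjoint sets $\{h_k\}\cup[h_k,h_k+\tau_k)$, and every time window of length $w$ contains
\begin{equation}\label{eq:fd}
\text{at most }\eta+w/\tau_D\text{ onsets }h_k\quad\text{and}\quad\text{at most }\kappa+w/T\text{ units of jammed time.}
\end{equation}
The first part of the next lemma is the familiar count used in those papers and in \citet{FCITD21}.

\begin{lemma}\label{lem:dos}
Let $\sigma=1-1/T-\Delta/\tau_D>0$. Every attack satisfying \eqref{eq:fd} is admissible with $b=\eta+\kappa/\Delta$. If $\eta\ge3$ and $\kappa\ge4\Delta+2\tau_D/T$, then some attack satisfying \eqref{eq:fd} has $d(i)/i\to\sigma$.
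\end{lemma}

\begin{proof}
An interval of length $\tau$ contains at most $1+\tau/\Delta$ sampling instants. Hence at most $\eta+t_i/\tau_D+(\kappa+t_i/T)/\Delta=b+(1-\sigma)i$ of the attempts in $[0,t_i]$ fail.

For the second part let $\mu_1=\tau_D/(T\Delta)$ and $\mu_2=\sigma\tau_D/\Delta$, so that $1+\mu_1+\mu_2=\tau_D/\Delta$. For $k\in\Zzero$ set
\[
h_k=\bigl(k+\lfloor k\mu_1\rfloor+\lfloor k\mu_2\rfloor\bigr)\Delta,\qquad
\tau_k=\bigl(\lfloor (k+1)\mu_1\rfloor-\lfloor k\mu_1\rfloor+2^{-k-1}\bigr)\Delta .
\]
These intervals are disjoint, and $k\tau_D-2\Delta<h_k\le k\tau_D$. Exactly $\lfloor k\mu_2\rfloor$ attempts succeed before $h_k$, so $d(i)/i\to\sigma$. A window with $j$ onsets has $w\ge(j-1)\tau_D-2\Delta$. A window meeting $j$ intervals has $w\ge(j-2)\tau_D-2\Delta$ and jammed time at most $j\tau_D/T+2\Delta$. Since $\Delta<\tau_D$ and $T>1$, \eqref{eq:fd} follows.
\end{proof}

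The number of deliveries guaranteed by Assumption~\ref{as:dos} is
\[
m(i)=\max\{0,\lceil\sigma i+1-b\rceil\}.
\]
Both $m(0)$ and the increments of $m$ lie in $\{0,1\}$. Thus $d=m$ is itself an admissible attack, which we call the \emph{extremal attack}. Let $i_0$ be the first index with $m(i_0)\ge1$. Then
\begin{equation}\label{eq:m}
m(i)>\sigma(i-i_0),\qquad m(i)-m(j)>\sigma(i-j)-1\qquad(i\ge j\ge i_0).
\end{equation}

A scheme is \emph{stabilizing} if the following hold uniformly over $x_0\in\X$ and all admissible attacks.
\begin{itemize}
\item[(S1)] The solutions exist for all $t\ge0$ and lie in one bounded set.
\item[(S2)] For each $\eps>0$ there is $\delta>0$ such that $|x_0|\le\delta$ implies $|x(t)|+|u(t)|\le\eps$ for all $t\ge0$.
\item[(S3)] $|x(t)|+|u(t)|\to0$ as $t\to\infty$.
\end{itemize}
The input is included because no lower bound in terms of $A$ could hold otherwise: the plant $\dot x=(1+u_1)x+u_2$ is stabilized without communication by $u=(-2,0)$.

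A scheme is \emph{confining} if it satisfies (S1) and, under each admissible attack, applies $u=0$ until the first word arrives. Every stabilizing scheme is confining. Indeed, its input before the first arrival does not depend on $x_0$, so (S2) forces it to vanish. We write $B^*$ and $B_c$ for the least $B$ that admits a stabilizing and a confining scheme, respectively, with the value $\infty$ if there is none.

\section{Quantized Feedback with a Buffer}\label{sec:codes}

In this section we separate the design of the input from the handling of erasures. The decoder will store the bits it receives and read them on a timetable that no admissible attack can disturb.

A \emph{schedule} is a nondecreasing map $s:\Zzero\to\Zzero$. Let $S$ be a neighborhood of the origin. A \emph{code} on $S$ with schedule $s$ assigns to each $\xi\in S$ an infinite binary string and an input $u_\xi$, in such a way that the first $s(i)$ bits of the string determine $u_\xi$ on $[t_i,t_{i+1})$. Put $x_\xi(t)=\varphi(t,\xi,u_\xi)$. The code is
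\begin{itemize}
\item \emph{confining} if all $x_\xi$ exist on $[0,\infty)$ and lie in one bounded set;
\item \emph{convergent} if $|x_\xi(t)|+|u_\xi(t)|\to0$ uniformly in $\xi$;
\item \emph{quiet} if for each $t$ we have $u_\xi=0$ on $[0,t]$ for all $\xi$ close enough to the origin.
\end{itemize}

\begin{lemma}\label{lem:buffer}
\textup{(a)} If a code on $\X$ has $s(i)\le Bm(i)$ for all $i$, then some $B$-bit scheme applies $u_{x_0}$ under every admissible attack. If the code is quiet, confining and convergent, this scheme is stabilizing.

\textup{(b)} A confining $B$-bit scheme yields a confining code on $\X$ with schedule $Bm$ and zero input on $[0,t_{i_0})$. If the scheme is stabilizing, this code is also quiet and convergent.
\end{lemma}

\begin{proof}
(a) The encoder cuts the string of $x_0$ into words of $B$ bits and repeats each word until it is acknowledged. At $t_i$ the decoder holds the first $Bd(i)\ge s(i)$ bits, so it can apply $u_{x_0}$. Confinement and convergence give (S1) and (S3). For (S2), take $\theta$ such that $|x_\xi|+|u_\xi|\le\eps$ after time $\theta$ for all $\xi$. For $\xi$ near the origin, $x_\xi$ is a free response on $[0,\theta]$, and it stays in $\Ball(\eps)$ there by continuous dependence.

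(b) Run the scheme under the extremal attack. Let the string of $\xi$ be the concatenation of the delivered words, or any fixed string if $B=0$. Only quietness needs an argument. Finitely many inputs occur on $[0,t]$. Choose $\eps>0$ smaller than the supremum norm of each one that is not identically zero, and apply (S2).
\end{proof}

A \emph{plan} is an input on an interval $[0,N\Delta)$ with $N\in\Zzero$. For $N=0$ we speak of the empty plan.

\begin{lemma}\label{lem:plans}
Let Assumption~\ref{as:ac} hold, let $Q\subset\R^n$ be compact and let $\ell>0$. One can assign to each $\xi\in Q$ a plan from a finite list so that the resulting solutions end in $\Ball(\ell)$ and lie in one bounded set. The points of $Q\cap\Ball(\ell)$ receive the empty plan.
\end{lemma}

\begin{proof}
Truncate the input of Assumption~\ref{as:ac} at a sampling instant where the solution from $\xi$ has norm less than $\ell$. By continuous dependence, this plan steers a closed ball about $\xi$ into $\Ball(\ell)$, along solutions that fill a compact set. The interiors of finitely many such balls cover $Q$. Add the empty plan to the list.
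\end{proof}

\section{Asymptotic Estimation and Control near the Origin}\label{sec:local}

We now show that $H$ is the critical rate near the equilibrium. We start with a standard covering estimate.

\begin{lemma}\label{lem:cover}
Let $r>H(A')\Delta$. For every sufficiently large integer $p$ there are an integer $q\le rp$ and points $c_1=0,c_2,\dots,c_{2^q}\in\R^n$ such that
\begin{equation}\label{eq:cover}
\ee^{A'p\Delta}\Ball(1)+\Ball(1)\subset\bigcup_{j=1}^{2^q}\bigl(c_j+\Ball(1/2)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varsigma_1,\dots,\varsigma_n$ be the singular values of $\ee^{A'p\Delta}$. The left side of \eqref{eq:cover} lies in a rotated box with half-edges $\varsigma_j+1$. A cube of edge $1/\sqrt n$ fits in a ball of radius $1/2$, so $(5\sqrt n)^n\prod_j\max\{1,\varsigma_j\}$ such balls suffice. The product equals the largest norm of an exterior power of $\ee^{A'p\Delta}$, of order $0,\dots,n$. By Gelfand's formula its binary logarithm is $pH(A')\Delta+o(p)$. Add the center $0$, and repeat centers until their number is a power of two.
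\end{proof}

Asymptotic controllability gives no rate of convergence and no margin against estimation errors. The controller below therefore stays at one scale until the estimate is accurate enough for the next.

\begin{proposition}\label{prop:local}
Let Assumption~\ref{as:ac} hold, let $r>H\Delta$ and $\eps>0$, and let $p,q$ be as in Lemma~\ref{lem:cover} for $A'=A$. There are $\ell\in(0,\eps]$ and a quiet convergent code on $\Ball(\ell)$ with schedule $q\lfloor i/p\rfloor\le ri$ whose states and inputs have norm at most $\eps$.
\end{proposition}

We refer to such a code as a \emph{local code of rate $r$}.

\begin{proof}
Put $P=p\Delta$.

\emph{Step a) The estimator.} There is $\eps_0\in(0,\eps]$ such that, whenever $|\xi|,|\xi'|\le2\eps_0$ and $|u|\le\eps_0$, both solutions exist on $[0,P]$ and
\begin{equation}\label{eq:lin}
\bigl|\varphi(P,\xi,u)-\varphi(P,\xi',u)-\ee^{AP}(\xi-\xi')\bigr|\le|\xi-\xi'|.
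\end{equation}
Indeed, by Gronwall's inequality the two solutions $x,x'$ stay in a ball whose radius tends to zero with $\eps_0$. Their difference $e$ satisfies
\begin{equation}\label{eq:diff}
\dot e=(A+E(t))e,\qquad E=\int_0^1\frac{\partial f}{\partial x}\bigl(x'+\tau(x-x'),u\bigr)\,d\tau-A .
\end{equation}
As $\eps_0\to0$, $E$ tends to zero uniformly, so the transition matrix over $[0,P]$ tends to $\ee^{AP}$.

For $\ell\le\eps_0$, to be fixed below, let $L_k=2^{-k}\ell$ and $\overline x_0=0$. Define
\[
\overline x_{k+1}=\varphi\bigl(P,\overline x_k,u(kP+\cdot)\bigr)+L_kc_j ,
\]
where $j$ is the least index for which $|x((k+1)P)-\overline x_{k+1}|\le L_{k+1}$. By \eqref{eq:lin} and \eqref{eq:cover}, such an index exists provided that $|x(kP)-\overline x_k|\le L_k$, $|x(kP)|\le\eps_0$, and $|u|\le\eps_0$ on $[kP,(k+1)P)$. The string of the code lists these indices, with $q$ bits each. The input will depend on the state only through the estimates available so far, so the schedule is $q\lfloor i/p\rfloor$.

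\emph{Step b) Plans for each scale.} For $\nu\in\Zzero$ let $\eps_\nu=2^{-\nu}\eps_0$. Let $\delta_\nu\le\eps_\nu/2$ be a decreasing sequence of radii supplied by Assumption~\ref{as:ac} for the bounds $\eps_\nu/2$. Call a plan \emph{$\nu$-safe} on a set $S$ if its length is a positive multiple of $P$, its norm never exceeds $\eps_\nu$, and it steers every point of $S$ into $\Ball(\delta_{\nu+1})$ without leaving $\Ball(\eps_\nu)$.

By continuous dependence, each point of $\Ball(\delta_\nu)$ has an open neighborhood with a $\nu$-safe plan. Pass to a finite subcover and a Lebesgue number. This gives $\rho_\nu>0$ and finitely many plans, of length at most $N_\nu P$, such that every ball of radius at most $\rho_\nu$ that meets $\Ball(\delta_\nu)$ has a $\nu$-safe plan among them. Decrease $\rho_\nu$ so that the zero input of length $P$ is $\nu$-safe on $\Ball(\rho_\nu)$. Set $\ell=\min\{\delta_0,\rho_0\}$.

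\emph{Step c) The controller.} The controller runs plans one after another and keeps a level $\nu$, initially $0$. When a plan ends at time $kP$, the level is raised by one if $L_k\le\rho_{\nu+1}$. The plan started at $kP$ is the zero input of length $P$ if $\overline x_k=0$. Otherwise it is the first plan in the finite list that is $\nu$-safe on $\overline x_k+\Ball(L_k)$. We claim that at the start of every plan
\begin{equation}\label{eq:inv}
|x(kP)|\le\delta_\nu,\qquad |x(kP)-\overline x_k|\le L_k\le\rho_\nu .
\end{equation}
This is true for $k=0$. If \eqref{eq:inv} holds, the prescribed plan exists and is $\nu$-safe on a set containing $x(kP)$. State and input then have norm at most $\eps_\nu\le\eps_0$ during the plan, so Step a) maintains the error bound throughout. The plan ends in $\Ball(\delta_{\nu+1})\subset\Ball(\delta_\nu)$. Hence \eqref{eq:inv} holds again, whether or not the level is raised.

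\emph{Step d) Convergence and quietness.} Choose $k_\nu$ with $L_{k_\nu}\le\rho_\nu$. Define $\theta_0=0$ and $\theta_{\nu+1}=\max\{\theta_\nu,k_{\nu+1}P\}+N_\nu P$. For every initial state, level $\nu$ is reached by time $\theta_\nu$, after which $|x|,|u|\le\eps_\nu$. So the code is convergent. Finally, suppose that the free response of $\xi$ stays in $\Ball(L_k)$ on $[0,kP]$. Since $c_1=0$ has priority, induction gives $\overline x_0=\dots=\overline x_k=0$ and $u_\xi=0$ on $[0,kP]$. So the code is quiet.
\end{proof}

The converse is a volume argument in the spirit of \citet{BR75} and \citet{NEMM04}. We need it for a single attack and without any uniformity of convergence, so we give the proof. For an attack, write
\[
\underline\sigma=\liminf_{i\to\infty}d(i)/i .
\]

\begin{proposition}\label{prop:converse}
Fix a $B$-bit scheme and an attack with $\underline\sigma B<H\Delta$. The initial states for which $|x(t)|+|u(t)|\to0$ form a set of Lebesgue measure zero.
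\end{proposition}

\begin{proof}
Here $H>0$. Choose linear coordinates $x=(y,z)$ in which $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ carries the eigenvalues with positive real part. The component $z$ may be absent. For small $c>0$, both $3cI-A_+$ and $A_--cI$ are Hurwitz. By Lyapunov's theorem we may therefore arrange that
\[
y^\top A_+y\ge3c|y|^2,\qquad z^\top A_-z\le c|z|^2 .
\]
Note that $\operatorname{tr}A_+=H\ln2$. Take $\zeta\in(0,c]$ so small that $g=H\ln2-2n\zeta$ satisfies $g\Delta>\underline\sigma B\ln2$. Take $\eps>0$ such that $\|\partial f/\partial x-A\|\le\zeta$ for $|x|,|u|\le\eps$. If $e=(e_y,e_z)$ solves $\dot e=(A+E(t))e$ with $\|E\|\le\zeta$, then
\[
\tfrac12\tfrac{d}{dt}\bigl(|e_y|^2-|e_z|^2\bigr)\ge3c|e_y|^2-c|e_z|^2-c|e|^2=2c\bigl(|e_y|^2-|e_z|^2\bigr).
\]
Consequently,
\begin{equation}\label{eq:cone}
e_y(0)\ne0,\ e_z(0)=0\quad\Longrightarrow\quad|e_y(t)|>|e_z(t)|\ \text{ for }t\ge0 .
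\end{equation}

For an input $v$ on $[0,\tau]$ with $|v|\le\eps$, let $\Omega(v)$ be the open set of states whose solution under $v$ satisfies $|x|<\eps$ on $[0,\tau]$. We claim that
\begin{equation}\label{eq:vol}
\operatorname{vol}\Omega(v)\le C\ee^{-g\tau},
\end{equation}
with $C$ independent of $v$ and $\tau$. Fix $z(0)$ and consider the map $y(0)\mapsto y(\tau)$ on the corresponding slice of $\Omega(v)$. It is injective by \eqref{eq:diff} and \eqref{eq:cone}. Let $Y(t)$ and $Z(t)$ be the derivatives of $y(t)$ and $z(t)$ with respect to $y(0)$. Applying \eqref{eq:cone} to the variational equation shows that $Y$ is invertible and $\|ZY^{-1}\|\le1$. In block notation,
\[
\tfrac{d}{dt}\ln\det Y=\operatorname{tr}\bigl(A_++E_{11}+E_{12}ZY^{-1}\bigr)\ge g .
\]
The image of the slice lies in $\{|y|<\eps\}$. The change of variables formula and integration over $|z(0)|<\eps$ now give \eqref{eq:vol}.

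Let $S_N$ be the set of initial states whose closed-loop solution satisfies $|x(t)|<\eps$ and $|u(t)|\le\eps$ for all $t\ge t_N$. Under the fixed attack, at most $2^{Bd(i)}$ inputs occur on $[t_N,t_i]$. Hence the set $\{x(t_N):x_0\in S_N\}$ has outer measure at most
\[
C\,2^{Bd(i)}\ee^{-g(i-N)\Delta}\qquad\text{for every }i>N .
\]
By the choice of $g$, the lower limit of this bound is zero. Finitely many inputs occur on $[0,t_N]$, and for each of them the time-$t_N$ map is a $C^1$ diffeomorphism between open sets. Thus $S_N$ is a null set. Every initial state with $|x|+|u|\to0$ belongs to some $S_N$.
\end{proof}

\section{Asymptotic Stabilization under DoS}\label{sec:main}

It remains to bring the state from $\X$ into the domain of a local code without enlarging the packets. We say that a schedule has \emph{unbounded reserve for $B$} if
\begin{equation}\label{eq:reserve}
s(i)\le Bm(i)\ \text{ for all }i,\qquad \sup_i\bigl(Bm(i)-s(i)\bigr)=\infty .
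\end{equation}
The first lemma shows that any such reserve is enough, however slowly it builds up.

\begin{lemma}\label{lem:switch}
Let Assumptions~\ref{as:ac}--\ref{as:dos} hold and let $\sigma B>H\Delta$. If a quiet confining code on $\X$ has unbounded reserve for $B$, then a stabilizing $B$-bit scheme exists.
\end{lemma}

\begin{proof}
Fix $r\in(H\Delta,\sigma B)$ and a local code of rate $r$ on $\Ball(\ell)$. Let $Q$ be a compact set containing all trajectories $x_\xi$ of the given code. Apply Lemma~\ref{lem:plans} to $Q$ and $\ell$, and name the plans by words of $\beta$ bits. The number $\beta$ does not depend on the time at which a plan is to be used. By \eqref{eq:reserve} there is $i_1$ with
\[
Bm(i_1)-s(i_1)\ge\beta+B .
\]
In particular, $i_1\ge i_0$.

Define a new code. The input for $\xi$ is $u_\xi$ on $[0,t_{i_1})$, then the plan assigned to $x_\xi(t_{i_1})$, and then the input of the local code for the state at which that plan ends. The string consists of the first $s(i_1)$ bits of the old string, the name of the plan, and the string of the local code. The name tells the decoder when the local code starts. We may therefore use the old schedule for $i<i_1$ and, for $i\ge i_1$, the schedule
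\[
s'(i)=s(i_1)+\beta+q\lfloor(i-i_1)/p\rfloor\le Bm(i_1)-B+\sigma B(i-i_1)<Bm(i),
\]
where the last step uses \eqref{eq:m}.

The new code is confining by Lemma~\ref{lem:plans} and Proposition~\ref{prop:local}. It is convergent because the plans have bounded length. For $\xi$ near the origin the input vanishes up to $t_{i_1}$, the state $x_\xi(t_{i_1})$ is as small as we wish, and the plan is empty. Since the local code is quiet, so is the new one. Lemma~\ref{lem:buffer}(a) completes the proof.
\end{proof}

One additional bit per packet supplies both the reserve and quietness.

\begin{lemma}\label{lem:onebit}
Let Assumptions~\ref{as:ac}--\ref{as:dos} hold. If $B\ge B_c+1$ and $\sigma B>H\Delta$, then some quiet confining code on $\X$ has unbounded reserve for $B$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:buffer}(b) gives a confining code with schedule $B_cm$ and zero input before $t_{i_0}$. Fix a local code of rate $r\in(H\Delta,\sigma B)$ on $\Ball(\ell)$. Let $\mathcal N\subset\X$ be a neighborhood of the origin whose free responses stay in $\Ball(\ell)$ on $[0,t_{i_0}]$.

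The new code also has zero input before $t_{i_0}$, and its first bit states whether $\xi\in\mathcal N$. If so, it continues with the local code from time $t_{i_0}$. If not, it continues with the confining code. The new code is quiet and confining. It admits the schedule $s(i)=0$ for $i<i_0$ and
\[
s(i)=1+\max\bigl\{B_cm(i),\ q\lfloor(i-i_0)/p\rfloor\bigr\}\qquad(i\ge i_0).
\]
For $i\ge i_0$ we have $Bm(i)-B_cm(i)\ge m(i)$, and \eqref{eq:m} gives $Bm(i)-q\lfloor(i-i_0)/p\rfloor>(\sigma B-r)(i-i_0)$. Both differences are positive integers that tend to infinity, so \eqref{eq:reserve} holds.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Consider the plant \eqref{eq:sys} under Assumptions~\ref{as:ac}--\ref{as:dos}.
\begin{enumerate}
\item[\textup{(a)}] If $\sigma B<H\Delta$, no $B$-bit scheme is stabilizing.
\item[\textup{(b)}] If $\sigma B>H\Delta$, a stabilizing $B$-bit scheme exists if and only if some quiet confining code on $\X$ has unbounded reserve for $B$.
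\item[\textup{(c)}] The least stabilizing packet size satisfies
\begin{equation}\label{eq:main}
\max\left\{B_c,\left\lfloor\frac{H\Delta}{\sigma}\right\rfloor\right\}\le B^*\le\max\left\{B_c,\left\lfloor\frac{H\Delta}{\sigma}\right\rfloor\right\}+1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The extremal attack has $\underline\sigma=\sigma$, and $\X$ has positive measure. Apply Proposition~\ref{prop:converse}.

(b) Sufficiency is Lemma~\ref{lem:switch}. Conversely, by Lemma~\ref{lem:buffer}(b) a stabilizing scheme yields a quiet, confining and convergent code with schedule $Bm$. Take a local code of rate $r\in(H\Delta,\sigma B)$ on $\Ball(\ell)$, with $p$ so large that $(\sigma B-r)p\ge B$. Choose $i_1\ge i_0$ such that $x_\xi(t_{i_1})\in\Ball(\ell)$ for all $\xi\in\X$. Keep the first $Bm(i_1)$ bits, and switch to the local code at $t_{i_1}$. The resulting code is quiet and confining, with schedule $Bm(i)$ for $i\le i_1$ and
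\[
s(i)=Bm(i_1)+q\lfloor(i-i_1)/p\rfloor\qquad(i\ge i_1).
\]
For $i_1\le i<i_1+p$ we have $s(i)=Bm(i_1)\le Bm(i)$. For $i\ge i_1+p$, \eqref{eq:m} gives
\[
Bm(i)-s(i)>(\sigma B-r)(i-i_1)-B\ge0,
\]
and this lower bound tends to infinity.

(c) Stabilizing schemes are confining, so $B^*\ge B_c$. Part (a) gives $B^*\ge H\Delta/\sigma$. The upper bound follows from Lemmas~\ref{lem:onebit} and~\ref{lem:switch}.
\end{proof}

Theorem~\ref{thm:main} reduces stabilization to boundedness, which is often easy to verify. The next corollary treats three cases. The third needs the following data, similar to those of \citet{SFI21}. Suppose that $k$ is a smooth feedback with $k(0)=0$, and that $V$ is a smooth, proper, positive definite function with $\nabla V(x)f(x,k(x))<0$ for $x\ne0$. Suppose that the free responses from $\X$ exist on $[0,t_{i_0}]$ and end in $\Gamma=\{V\le l\}\subset[-W,W]^n$, where $l>0$. Let $\alpha>0$ be the minimum of $-\nabla V(x)f(x,k(x))$ on $\{V=l\}$. Choose $F,M>0$ such that, for $x,\overline x\in\Gamma$,
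\begin{align*}
|f(x,k(\overline x))-f(\overline x,k(\overline x))|_\infty&\le F|x-\overline x|_\infty,\\
\nabla V(x)\bigl(f(x,k(\overline x))-f(x,k(x))\bigr)&\le M|x-\overline x|_\infty .
\end{align*}

\begin{corollary}\label{cor:explicit}
Let Assumptions~\ref{as:ac}--\ref{as:dos} hold and let $\sigma B>H\Delta$. A stabilizing $B$-bit scheme exists in each of the following cases.
\begin{enumerate}
\item[\textup{(i)}] The free responses from $\X$ lie in one bounded set.
\item[\textup{(ii)}] $f(x,u)=A_\infty x+Gu+\psi(x,u)$, where $\psi$ is bounded, $(A_\infty,G)$ is stabilizable, and $\sigma B>H(A_\infty)\Delta$.
\item[\textup{(iii)}] The data above exist, and $B\ge nR+1$ for a positive integer $R$ with
\begin{equation}\label{eq:R}
R>\frac{F\lceil1/\sigma\rceil\Delta}{\ln2}+\log_2\frac{2MW}{\alpha}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Theorem~\ref{thm:main}(b) to the code with $u_\xi=0$ and $s=0$.

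(ii) Apply Lemma~\ref{lem:cover} to $A_\infty$ with $r\in(H(A_\infty)\Delta,\sigma B)$, and put $P=p\Delta$. Let $A_\infty+GK$ be Hurwitz. Choose $L$ larger than $\sup|\psi|\int_0^P\|\ee^{A_\infty t}\|\,dt$ and larger than the norm of every free response from $\X$ at $t_{i_0}$. Use $u=0$ before $t_{i_0}$. Afterwards use $u=K\overline x$, where $\overline x(t_{i_0})=0$ and $\dot{\overline x}=(A_\infty+GK)\overline x$ between updates.

The error $e=x-\overline x$ satisfies $\dot e=A_\infty e+\psi$. If $|e|\le L$ at the start of a period of length $P$, then $e\in L(\ee^{A_\infty P}\Ball(1)+\Ball(1))$ at its end. At that moment add $Lc_j$ to $\overline x$, where $j$ is the least index that makes $|e|\le L/2$. Then $e$ is uniformly bounded. So is $\overline x$, which obeys a Hurwitz system with bounded periodic jumps. The input is zero as long as the free response stays in $\Ball(L/2)$, so the code is quiet. Its schedule is $q\lfloor(i-i_0)/p\rfloor$ for $i\ge i_0$, which has unbounded reserve by \eqref{eq:m}. Apply Theorem~\ref{thm:main}(b).

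(iii) Divide $[-W,W]^n$ into $2^{nR}$ equal cubes, and mark a point of $\Gamma$ in each cube that meets $\Gamma$. Use $u=0$ before $t_{i_0}$. At $t_{i_0}$, and at each later instant where $m$ increases, read $nR$ bits naming a cube that contains the state, and reset $\overline x$ to its marked point. These instants are at most $\lceil1/\sigma\rceil\Delta$ apart. Between them let $u=k(\overline x)$ and $\dot{\overline x}=f(\overline x,k(\overline x))$, so that $\overline x$ stays in $\Gamma$. As long as $x\in\Gamma$, Gronwall's inequality and \eqref{eq:R} give
\[
|x-\overline x|_\infty\le2W2^{-R}\ee^{F\lceil1/\sigma\rceil\Delta}<\alpha/M .
\]
The right derivative of $V(x(t))$ is therefore negative whenever $V(x(t))=l$, and $x$ cannot leave $\Gamma$. This confining code has schedule $nRm$ and zero input before $t_{i_0}$. Hence $B_c\le nR$ by Lemma~\ref{lem:buffer}(a), and Lemmas~\ref{lem:onebit} and~\ref{lem:switch} apply.
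\end{proof}

For plants whose free responses do not diverge, we can also dispense with all prior knowledge of the initial state and the attack. The encoder announces when control should begin, and tries again if the bits arrive too late.

\begin{theorem}\label{thm:global}
Let Assumption~\ref{as:ac} hold. Suppose that every free response exists on $[0,\infty)$ and satisfies $\liminf_{t\to\infty}|\varphi(t,\xi,0)|<\infty$. For each $B\ge1$ there is a $B$-bit scheme, depending only on $f$, $\Delta$ and $B$, with the following properties.
\begin{enumerate}
\item[\textup{(a)}] Under every attack with $\underline\sigma B>H\Delta$, we have $|x(t)|+|u(t)|\to0$ for all $x_0\in\R^n$.
\item[\textup{(b)}] For every pair $(\sigma,b)$ with $\sigma B>H\Delta$, property \textup{(S2)} holds uniformly over the attacks satisfying Assumption~\ref{as:dos}.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $j\ge1$, take a local code of rate $r_j=H\Delta+1/j$ with $\eps=1/j$, defined on $\Ball(\ell_j)$. Take also the plans of Lemma~\ref{lem:plans} for $Q=\Ball(j)$ and $\ell=\ell_j$, named by $\beta_j$ bits. A \emph{header} specifies $j$, a positive integer $i^\star$, and one of these plans. Write $j$ as $j$ ones followed by a zero. Write $i^\star$ as $\lfloor\log_2i^\star\rfloor$ zeros followed by its binary expansion. Headers are then self-delimiting, with length at most
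\[
\Lambda(j,i^\star)=j+2+2\log_2i^\star+\beta_j .
\]

\emph{Step a) The scheme.} The scheme works in rounds $\nu=1,2,\dots$. Round $\nu$ starts at a sampling index $a_\nu$, with $a_1=0$. The encoder chooses $j\ge\nu$ and $i^\star$ such that
\begin{equation}\label{eq:header}
Ba_\nu+\Lambda(j,i^\star)\le\sqrt{i^\star}
\end{equation}
and such that the free motion from the current state lies in $\Ball(j)$ at time $t_{i^\star}$. This is possible. Indeed, over times in $[0,\Delta]$ the free flow carries a compact set into a compact set. Hence, for large $j$, the free motion visits $\Ball(j)$ at infinitely many sampling instants, and all sufficiently late ones satisfy \eqref{eq:header}. Note that \eqref{eq:header} implies $i^\star\ge\max\{j,a_\nu\}$.

The string of the round is the header, with the plan assigned to the state predicted for $t_{i^\star}$, followed by the string of the $j$th local code for the end point of that plan. It is sent as in Lemma~\ref{lem:buffer}(a). The decoder applies $u=0$ while it waits for the header. If the header is complete by $t_{i^\star}$, the decoder keeps $u=0$ until $t_{i^\star}$ and then runs the plan and the local code.

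The round \emph{fails} at $t_i$ if the header is completed at $t_i>t_{i^\star}$, or if at $t_i$ the local code needs a bit that has not arrived. In that case $u=0$ on $[t_i,t_{i+1})$, and a new round starts at $a_{\nu+1}=i+1$. The acknowledgments let the encoder detect a failure. On each sampling interval the state follows a free response or the planned trajectory, so the solution exists for all time.

For the first round we make the choice more specific. Fix integers $i^\star_j$ with $\Lambda(j,i^\star_j)\le\sqrt{i^\star_j}$. If $x_0=0$, the encoder sends ones forever, so that $u=0$ and $x=0$. If $x_0\ne0$ and, for some $j$, the free response stays in $\Ball(\ell_j)$ on $[0,t_{i^\star_j}]$, the encoder takes the largest such $j$ and $i^\star=i^\star_j$. A largest one exists because $\ell_j\to0$, and the plan is then empty.

\emph{Step b) Rounds with large $j$ do not fail.} Suppose that $\sigma'B>H\Delta$ and $d(i)\ge\sigma'i$ for all $i\ge j_0$. Consider a round with
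\begin{equation}\label{eq:largej}
j\ge j_0,\qquad r_j\le\sigma'B,\qquad\sigma'B\sqrt j\ge1 .
\end{equation}
For $i\ge i^\star$, the number of bits of this round delivered by $t_i$ is at least
\[
B(d(i)-a_\nu)\ge\sigma'Bi^\star-Ba_\nu+r_j(i-i^\star)\ge\Lambda(j,i^\star)+r_j(i-i^\star).
\]
The last step uses $\sigma'Bi^\star\ge\sqrt{i^\star}$ and \eqref{eq:header}. This covers the header and every bit that the local code needs by $t_i$. So the round never fails.

\emph{Step c) Conclusion.} In case (a), choose $\sigma'<\underline\sigma$ with $\sigma'B>H\Delta$. Since $j\ge\nu$, Step b) shows that there is a last round. Unless $x_0=0$, its header is completed, because $d(i)\to\infty$. As this round does not fail, its plan and local code are carried out, and $|x|+|u|\to0$.

In case (b), choose $\sigma'<\sigma$ with $\sigma'B>H\Delta$. One value of $j_0$ then serves for all admissible attacks. As $x_0\to0$, the index $j$ of the first round tends to infinity. For small $x_0\neq0$, \eqref{eq:largej} therefore holds, the first round never fails, and $|x(t)|,|u(t)|\le1/j$ for all $t$.
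\end{proof}

\begin{remark}
We compare these conditions with \eqref{eq:sfi}. Every eigenvalue of $A$ has modulus at most the Lipschitz constant $F$ in \eqref{eq:sfi}, so $H\le nF/\ln2$. Hence \eqref{eq:sfi} implies $\sigma B>H\Delta$. In Corollary~\ref{cor:explicit}(i) this last inequality is all that is needed. In case (ii) the condition is again independent of $\X$ and $b$. It matches the lower bound whenever $H(A_\infty)\le H$, in particular for linear plants, for which eigenvalue conditions under DoS are due to \citet{FCITD21}. In case (iii), the bursts enter only through the set $\Gamma$, and the term $F(\kappa+\eta\Delta)/(\sigma\ln2)$ has no counterpart. We do not claim that \eqref{eq:R} is tight.
\end{remark}

\begin{remark}
By Lemma~\ref{lem:dos}, all our sufficient conditions apply to the frequency and duration model \eqref{eq:fd}. By Proposition~\ref{prop:converse}, $\sigma B\ge H\Delta$ is necessary in that model too, once $\eta$ and $\kappa$ are as large as in Lemma~\ref{lem:dos}. The necessity in Theorem~\ref{thm:main}(b) and the numbers $B_c$ and $B^*$ refer to the full class of Assumption~\ref{as:dos}. The threshold in Theorem~\ref{thm:global} involves no attack class: if $\underline\sigma B<H\Delta$, even a scheme designed for that one attack fails for almost every initial state.
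\end{remark}

\begin{remark}
The savings in bits have a price. The encoder predicts the state over long horizons, the lists of plans may be large, and control may begin late. The theorems identify what the channel permits in the noise-free model. They assert nothing about robustness, computational cost or speed of convergence.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

\emph{Example 1.} The plant $\dot x=x^2-x^3+u$ is the example of \citet{SFI21}. It is globally stabilized by $u=-5x/4$, it has $H=0$, and its free responses satisfy $|x(t)|\le\max\{|x_0|,1\}$. By Corollary~\ref{cor:explicit}(i), one bit is enough for every $\X$, every $b$ and every $\sigma>0$. With $B=0$, (S2) would force $u=0$, under which the origin is unstable. Hence $B^*=1$. The earlier guarantee was 16 bits, for $|x_0|\le0.65$ and $\sigma=0.41$.

\medskip
\emph{Example 2.} Consider the Lorenz equations with an input in each coordinate,
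\[
\dot y_1=10(y_2-y_1)+u_1,\quad \dot y_2=28y_1-y_2-y_1y_3+u_2,\quad \dot y_3=y_1y_2-\tfrac83y_3+u_3,
\]
and let $x=y-(\sqrt{72},\sqrt{72},27)$ be the deviation from a nonzero equilibrium. The feedback $u=-f(x,0)-x$ is globally stabilizing, and the free responses from a compact set stay in a bounded set \citep{Lorenz63}. The characteristic polynomial of $A$ is
\[
\lambda^3+\tfrac{41}{3}\lambda^2+\tfrac{304}{3}\lambda+1440 .
\]
It changes sign on $(-13.86,-13.85)$. The other two roots thus have a sum in $(0.18,0.194)$ and a product above $100$, so they are complex conjugates and $H<0.28$.

For $\Delta=0.1$, Theorem~\ref{thm:global} gives global stabilization with one-bit packets under every attack with $\underline\sigma\ge0.028$. The chaotic behavior of the free motion has no effect on this threshold. By comparison, the first row of $A$ forces $F\ge20$ in \eqref{eq:sfi}. With the values $\sigma=0.41$ and $\kappa+\eta\Delta=0.43$ of \citet{SFI21}, that condition requires $R\ge31$, hence at least 93 bits.

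\medskip
\emph{Example 3.} This example shows that neither the term $B_c$ nor the extra bit in \eqref{eq:main} can be dropped. Take $\dot x=x^3+u$ and $\X=[-X,X]$, with no attacks ($\sigma=1$, $b=0$). Then $H=0$, and $u=-x^3-x$ is globally stabilizing.

The difference $e>0$ of two solutions with the same input satisfies $\dot e\ge e^3/4$. So one of them escapes no later than time $2/e(0)^2$. Among $2^B+1$ equally spaced points from $-X$ to $X$, two share their first word, and hence their input on $[0,\Delta)$. It follows that
\[
B_c\ge\log_2\bigl(X\sqrt{2\Delta}\bigr),
\]
which is unbounded in $X$.

Now let $X=1$ and $\Delta=3/4$, so that $B_c\ge1$. On $[t_i,t_{i+1})$ apply $u=-1$ if $x(t_i)\ge0$, and $u=1$ otherwise. Under $u=-1$ the point $1$ is an equilibrium, and the solution from $0$ needs time $\int_0^1(1+y^3)^{-1}dy>3/4$ to reach $-1$. By symmetry $[-1,1]$ is invariant, so $B_c=1$.

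In a stabilizing one-bit scheme, (S2) forces one of the two first words to produce $u=0$ on $[0,\Delta)$. The free responses from $\pm1$ escape at time $1/2$, so both of these states must use the other word. But then $e(0)=2$, and one of the two solutions escapes by time $1/2$. Hence no such scheme exists, and \eqref{eq:main} gives $B^*=2=B_c+1$.

\section{Conclusions}\label{sec:conclusion}
We have shown that, for a known, noise-free and asymptotically controllable plant, the packet size needed for stabilization under DoS is fixed to within one bit by two requirements. The state must be kept bounded, and the delivered bit rate must cover the unstable eigenvalues at the equilibrium. When the free responses are bounded, only the second requirement remains, and it can be met globally without knowing the attack parameters.

Several questions are left open. We have not decided the case $\sigma B=H\Delta$, and we have no closed formula for $B_c$ when the free responses diverge. It would also be useful to know how the thresholds change under persistent disturbances or without acknowledgments.

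\end{document}
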